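# Scheduling DAGs of Independent Multistage Tasks under Arbitrary and Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gittins policy minimizes mean response time in the M/G/1 queue when the scheduler can watch each job's progress but cannot steer it. Many jobs are instead directed acyclic graphs (DAGs) of tasks. The scheduler then also chooses which task to advance, and hence what it learns. The Gittins theorem no longer applies, and a single job has exponentially many states.

We give a polynomial-time randomized online policy for arbitrary DAGs whose tasks are independent finite-state Markov chains with known laws. For arbitrary release times and any number of servers, its expected mean response time is at most a universal constant times that of any nonanticipating policy, plus $O(\log(2+\Delta))$ times the mean job size. Here $\Delta$ is the ratio of the largest expected remaining job size to the smallest median job size. With two or more servers, no online policy that gives each job one server at a time can avoid the additive term. In the M/G/1 queue the term disappears, so the policy is a constant-factor approximation at every load. The key step is a prophet inequality for antichains. Under arbitrary arrivals independence is essential: without it, the factor must be $\Omega(\sqrt\Delta)$.

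## 1 Introduction

A scheduler usually learns about a job's size by running it. Scully, Harchol-Balter, and Scheller-Wolf [1] model this with *multistage jobs*, which pass through a random but observable sequence of stages. Their composition law makes the Gittins index of such a job computable, and thereby yields the optimal M/G/1 policy.

In that model the server has no say in which stage comes next. In many applications it does.

- A build compiles many files, in any order, before linking them.
- A database query evaluates several branches of its plan before joining them.
- A repairer must fix several components of one machine, and can diagnose all of them before repairing any.

We call such a job a *DAG job*. It is a partially ordered set of tasks, each of which is a multistage job in its own right.

The order of the tasks does not affect the total work, but it can have a large effect on response time. Consider an M/G/1 queue whose jobs have $n$ unordered tasks. Each task takes one unit of service and then, with probability $1/n$, turns out to need $n$ more. Let $W$ be the steady-state workload.

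- If tasks are run to completion one at a time, no job's expected remaining size ever exceeds $3n$. The mean number of jobs is then at least $\mathbf E[W]/(3n)$.
- Suppose instead that we first give every task one unit, and give lowest priority to jobs whose tasks all turn out long. In heavy traffic nearly all of the workload sits in these jobs, so the mean number of jobs is asymptotic to $\mathbf E[W]/n^2$.

A good task order thus collects discovered work in a few jobs, which can then wait. This is harder to do in general. A task may reveal its length only gradually, so that learning more uses up the work we hoped to collect. A task that we set aside also blocks its successors.

> Is there an efficient way to order the tasks of an arbitrary DAG job that is nearly as good as the best one?

We show that there is, up to a constant factor, when the tasks are independent. The order does not depend on the queue, the load, or the arrival process.

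### 1.1 Background and Challenges

There are three obstacles.

First, a DAG job is a Markov decision process, so the queue is a *bandit superprocess*. Whittle's condition for an index policy to be optimal [8] asks for one control that is best at every reward level. Here the best task to serve can depend on the other jobs present.

Second, the state of a DAG job lists the states of all of its tasks. Even a single-job dynamic program has exponential size.

Third, under arbitrary arrivals it is not enough to collect a constant fraction of the work that an optimal policy collects. After an overload, the uncollected remainder may be spread over many small jobs. We must match the optimal policy in full, at all size scales at once, without knowing which scale will matter. Theorem 6.1 shows that this is impossible for dependent tasks.

### 1.2 Contributions

Our positive results assume independent finite-state tasks with known laws (Section 2).

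- We introduce the *Two-Pass* policy (Section 3). Its first pass over a job sets aside each task whose index exceeds a random threshold. Its second pass finishes the job.
- We prove an *antichain prophet inequality* (Theorem 4.1). At every scale above a job's base scale, Two-Pass collects work about as well as a scheduler that foresees every task's trajectory.
- We bound response time against every nonanticipating policy (Section 5).
  - For arbitrary release times on $m$ servers, the loss is a universal factor plus $O(\log(2+\Delta))$ times the mean job size (Theorem 5.1). If each job can use one server at a time, this gives competitive ratio $O(\log(2+\Delta))$, which is the optimal order for $m\ge2$.
  - In the M/G/1, the loss is a universal factor, for every load and every mixture of DAGs (Theorem 5.2).
- We show that Theorem 5.1 fails for dependent tasks, even with one server and two tasks per job (Theorem 6.1).

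The constants do not depend on the size or shape of the DAGs or on the task laws. They are large, up to $6\times10^4$, and we have not optimized them.

### 1.3 Related Work

Scully, Blelloch, Harchol-Balter, and Scheller-Wolf [2] posed the problem of scheduling jobs made of precedence-constrained tasks of unknown size, and solved a special class of instances. For jobs that cannot be steered, the Gittins policy is well understood in the M/G/1 [1, 3, 4] and is near-optimal in heavy traffic in more general queues [5, 7]. Approximations are known for one-shot selection among controlled processes [9] and for Pandora's box with order constraints [22]. Those problems have no queue.

To our knowledge, the best previous response time guarantees for general DAG jobs, without extra server speed, come from ignoring the tasks. For $n$ jobs, randomized multilevel feedback is $O(\log n)$-competitive on one server and loses a further logarithmic factor on several [12]. In heavy traffic on one server its ratio is $O(\log\frac1{1-\rho})$ under a moment condition [13]. Lindermayr et al. [15] obtain ratio $O(k^2)$ on one server when each job is a fixed sequence of $k$ gradually revealed operations. These results compare with a clairvoyant optimum, which is a stronger benchmark than ours and cannot be matched within a constant factor [13]. Other work on precedence constraints uses speed augmentation [16, 17].

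We borrow several tools. The running maximum of the index comes from Weber [10]; see also [11]. Counting jobs by summing work over scales follows [5, 14], and priorities that only worsen appear in [6]. The block decomposition in Theorem 4.1 is in the spirit of Hoffmann-Jørgensen's inequality [18]. Our main new ingredients are the task order, Theorem 4.1, and the comparison in Section 4.1.

## 2 System Model

There are $m$ unit-speed servers, and preemption is free. Job $j$ is released at time $t_j\ge0$. Its *response time* is the time from release to completion.

### 2.1 Anatomy of a DAG Job

A *task* is a finite-state Markov chain. It starts in a given nonfinal state and makes one transition after each full unit of service. It completes upon reaching an absorbing final state, which is accessible from every state. This covers the multistage jobs of [1] with bounded integer stage sizes, taking the state to be the stage and its age. Cycles are also allowed. None of our bounds depends on the length of the unit.

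A *job* is a finite partially ordered set of tasks. A task is *available* if it is unfinished and all of its predecessors have completed. Only available tasks can be served. The available tasks form an *antichain*, meaning that none precedes another. The job completes when all of its tasks do, so its size is $S=\sum_iS_i$, where $S_i$ is the size of task $i$.

All tasks of all jobs evolve independently. The scheduler learns a job's *description*, meaning its order and its chains, at release. It observes every transition.

### 2.2 Terminology Conventions

A policy is *nonanticipating* if it does not use transitions that have not yet occurred. Given its history, the futures of the tasks are independent chains started from their current states.

A *benchmark* is any nonanticipating policy $\pi$. It may be randomized, may know all release times and descriptions in advance, and may divide the total service rate $m$ among the available tasks of released jobs in any way. Our own policy is online and gives each job at most one server.

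We write $N(t)$ and $N^\pi(t)$ for the number of jobs present under Two-Pass and under $\pi$. A *scale* is a power of two, and every sum over $r$ ranges over scales. We write $x\wedge y=\min\{x,y\}$.

## 3 Two-Pass: A New Policy for DAG Jobs

Table 1 collects the notation of this section and the next.

**Table 1. Notation for one job.**

| Notation | Description | Defined in |
|---|---|---|
| $R_i$ | largest index that task $i$ ever has | Section 3.1 |
| $u_i(r)$, $U(r)$ | $r$-work of task $i$, and its sum over tasks | Section 3.1, Definition 3.2 |
| $\mu$, $w(r)$ | base scale, and $\mathbf E[U(r)]/r$ | Definition 3.2 |
| $Q$, $Q^*$ | rank, and its largest value | Definition 3.5 |
| $a(r)$ | service received at levels at most $r$ | Definition 3.5 |
| $Z$ | largest sum of $R_i$ over an antichain | Section 4 |
| $b(r)$ | benchmark work | Definition 4.2 |

### 3.1 Single-Job Profit and the Prevailing Index

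Consider any chain as in Section 2.1, started in a nonfinal state $x$, with size $S$. Following [1], its *single-job profit (SJP) function* and its *index* are
$$V(r)=\sup_{\tau\ge0}\big(r\,\mathbf P[\tau=S]-\mathbf E[\tau]\big),\qquad M(x)=\inf_{\tau\ge1}\frac{\mathbf E[\tau]}{\mathbf P[\tau=S]},$$
where $\tau\le S$ ranges over integer stopping times. The index $M$ is the reciprocal of the Gittins index. It is at most $\mathbf E[S]$.

The *prevailing index* $R$ is the largest index of any nonfinal state that the chain visits. The *$r$-work* $u(r)$ is the service the chain receives before it completes or its index first exceeds $r$. The following facts are standard.

**Lemma 3.1.** *For every starting state $x$ and every $r>0$,*

1. $\mathbf E[u(r)]=\mathbf E[R\,\mathbf 1(R\le r)]\le r$;
2. $\mathbf E[S\wedge r]\le\mathbf E[R\wedge r]=r-V(r)\le2\,\mathbf E[S\wedge r]$;
3. $\mathbf E[e^{su(r)}-1]\le s\,\mathbf E[u(r)]/(1-sr)$ *for* $0\le s<1/r$;
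4. $\mathbf P[S\le n]\le n/M(x)$ *for every integer* $n\ge1$.

*Proof.* See Appendix A.

### 3.2 Ordering the Tasks of a Job

**Definition 3.2.** A job's *base scale* $\mu$ is the least scale with
$$\sum_i\mathbf E[R_i\wedge\mu]\le\mu/40 .$$
For scales $r\ge\mu$, let $U(r)=\sum_iu_i(r)$ and $w(r)=\mathbf E[U(r)]/r$.

**Lemma 3.3.**

1. *For $r\ge\mu$, we have $\sum_i\mathbf E[R_i\wedge r]\le r/40$. Hence $w(r)\le1/40$ and $\mathbf P[\sum_iR_i>r]\le1/40$.*
2. $\sum_{r\ge\mu}w(r)\le1/20$.
3. *The base scale is at least the median of $S$ and at most $80\,\mathbf E[S]$. Also $\mathbf E[S\wedge\mu]\ge\mu/161$.*

*Proof.* Claim 1 holds because $(R_i\wedge r)/r$ is nonincreasing in $r$. Claim 2 follows from Lemma 3.1(1) and the bound $\sum_{r\ge\mu}R_i\mathbf 1(R_i\le r)/r\le2(R_i\wedge\mu)/\mu$.

For claim 3, Lemma 3.1(2) gives $\mathbf P[S>\mu]\le\sum_i\mathbf E[S_i\wedge\mu]/\mu\le1/40$. By minimality of $\mu$, we have $\sum_i\mathbf E[R_i\wedge\frac\mu2]>\mu/80$. This implies both $\mathbf E[S]=\sum_i\mathbf E[R_i]>\mu/80$ and $\sum_i\mathbf E[S_i\wedge\mu]>\mu/160$. Finally, by independence,
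$$\frac{\mathbf E[S\wedge\mu]}\mu\ge1-\prod_i\Big(1-\frac{\mathbf E[S_i\wedge\mu]}\mu\Big)\ge1-e^{-1/160}\ge\frac1{161}.\qquad\square$$

**Definition 3.4 (Task order).** When a job is released, list its tasks in any topological order and make the following random choices, independently of all other jobs.

- Draw a scale $r^*\ge\mu$ with probability proportional to $w(r^*)$.
- Independently draw $\beta\in\{1,2,4,\dots\}$ with probability $1/(2\beta)$.
- Give the tasks independent exponential *thresholds* $h_i$ of rate $\beta/r^*$.

In the *first pass*, visit the tasks in order, skipping any with an unfinished predecessor. Serve task $i$ until it completes or its index exceeds $h_i$. In the *second pass*, complete the remaining tasks one at a time in the same order.

### 3.3 Choosing among Jobs

Once its thresholds are fixed, a job is itself a finite Markov chain and has an index. We use a computable lower bound on that index.

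**Definition 3.5.** A job's *rank* $Q$ is updated each time its next unit of service is selected.

- In the first pass, $Q$ is the index of the selected task.
- In the second pass, $Q$ is the index of the sequential composition of the remaining tasks.

Let $Q^*$ be the largest rank the job ever has. The job's *level* is the least scale that is at least $\mu$ and at least every rank it has had so far. Let $a(r)$ be the total service it receives at levels at most $r$. The job is *fresh* if it has received no service at its current level, and *started* otherwise.

**The Two-Pass policy** serves the $m$ jobs of lowest level, or all jobs if there are fewer than $m$. Within a level it prefers started jobs, and then earlier releases.

The policy needs polynomially many arithmetic operations per release and per unit of service. A task's SJP function is piecewise linear, with breakpoints among the indices of its states. By the composition law of [1], the second-pass SJP function is $V_1\circ\dots\circ V_n$, where $V_1,\dots,V_n$ belong to the remaining tasks in their current states. Thus $Q=V_n^{-1}\circ\dots\circ V_1^{-1}(0)$, where $V_1^{-1}(0)$ is the largest zero of $V_1$. The law also holds for chains with cycles, because the optimal profit from the later tasks is the reward for completing the earlier ones.

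**Lemma 3.6.** *Fix a job's thresholds and a scale $r\ge\mu$.*

1. *The rank is at least the index of the selected task and at most the index of the job.*
2. *We have $a(r)\le U(r)$. At any point in the job's service, the unserved part of $a(r)$ has conditional mean at most $3r$.*
3. *Let $H=\{i:R_i>h_i\}$. If $H$ is an antichain, then $Q^*\ge\sum_{i\in H}h_i$.*

*Proof.* We first show that a job's index is at least the sum of the indices $M_i$ of its unfinished tasks. Take a stopping time $\tau$ for the job, and let $\tau_i$ be the service it gives to task $i$. Given the other tasks' trajectories, $\tau_i$ is a stopping time for task $i$. Hence
$$\mathbf E[\tau_i]\ge M_i\,\mathbf P[\text{task $i$ completes}]\ge M_i\,\mathbf P[\text{the job completes}].$$
Summing over $i$ proves the assertion. Claim 1 follows, because in the second pass the rank equals the job's index.

By claim 1, no task is served in a state of index above $r$ while the level is at most $r$. Thus $a(r)\le U(r)$. The unserved part of $a(r)$ has three pieces: first-pass work on the current task, first-pass work on later tasks, and second-pass work. By Lemmas 3.1(1) and 3.3(1), their conditional means are at most $r$, $r/40$, and $r$.

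If $H$ is an antichain, no predecessor of a member of $H$ lies in $H$. By induction along the order, all of these predecessors complete in the first pass. Each $i\in H$ is therefore visited and set aside with index above $h_i$. If $H$ is nonempty, the rank at the start of the second pass is at least the sum of these indices. $\square$

## 4 Antichain Prophet Inequality

Fix a job. With $A$ ranging over antichains, let
$$Z=\max_A\sum_{i\in A}R_i,\qquad Z_r=\max_A\sum_{i\in A}(R_i\wedge r).$$
No task order, even one chosen with foresight, can make the indices of the available tasks sum to more than $Z$. We show that the rank under Two-Pass has a comparable tail.

**Theorem 4.1 (Antichain Prophet Inequality).** *Let $r\ge\mu$ be a scale, and let $p=\mathbf P[Q^*>r]$. Then*
$$\sum_i\mathbf P[R_i>r]\le2p,\qquad\mathbf P[Z_r>60r]\le p^2,\qquad\mathbf P[Z>60r]\le2p .$$

The idea is as follows. One long task is found by any order. To collect many moderate tasks, the thresholds must be lucky, which raises the probability of success to a constant power. But an antichain of weight $60r$ contains many disjoint antichains of weight $r$, so the prophet pays a higher power.

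*Proof.* Let $s=\sum_i\mathbf P[R_i>r]$, which is at most $1/40$. By Lemma 3.6(1),
$$p\ge\mathbf P[\max_iR_i>r]\ge1-e^{-s}\ge s/2 .$$
This is the first claim. Since $Z=Z_r$ when $\max_iR_i\le r$, the third claim follows from the second.

*Easy cases.* Let $\varphi=\sum_i\mathbf E[R_i\wedge r]/r=w(r)+s\le1/40$. The Chernoff bound gives
$$\mathbf P[Z_r>60r]\le\mathbf P\Big[\sum_i(R_i\wedge r)>60r\Big]\le(e\varphi/60)^{60}.$$
This is at most $p^2$ if $p>e^{-14}$. It is also at most $p^2$ if $w(r)\le\sqrt p$, because then $\varphi\le3\sqrt p$.

Assume therefore that $p\le e^{-14}$ and $w(r)>\sqrt p$. Let $\beta\ge1$ be any power of two with $e^{14\beta}p\le1$, and put $\theta=\beta/r$. Let $p'$ be the probability of $Q^*>r$ given that the job draws $r^*=r$ and this $\beta$. By Lemma 3.3(2), that draw has probability at least $w(r)/(2\beta)$. Hence
$$p'\le2\beta\sqrt p.\tag{1}$$

*Marked antichains.* A *marked antichain* is an antichain $A$, possibly empty, with marks $y\in(0,r]^A$. Its *weight* is $|y|=\sum_{i\in A}y_i$. Let $\nu$ be the measure on marked antichains whose density on $(0,r]^A$ is $\prod_{i\in A}\theta\,\mathbf P[R_i>y_i]$. The empty antichain has mass 1. The total mass is at most
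$$\prod_i\big(1+\theta\,\mathbf E[R_i\wedge r]\big)\le e^{\beta/40}.\tag{2}$$

The measure $\nu$ bounds the prophet from above. Subsets of antichains are antichains, so expanding the product over a maximizing antichain gives $e^{\theta Z_r}\le\sum_A\prod_{i\in A}(e^{\theta(R_i\wedge r)}-1)$. Also $\mathbf E[e^{\theta(R_i\wedge r)}-1]=\int_0^r\theta e^{\theta y}\,\mathbf P[R_i>y]\,dy$. By independence,
$$\mathbf E[e^{\theta Z_r}]\le\int e^{\theta|y|}\,d\nu.\tag{3}$$

The same measure bounds Two-Pass from below. Given our draw, the event that $H=A$ with thresholds $(h_i)_{i\in A}=y$ has density
$$\prod_{i\in A}\theta e^{-\theta y_i}\,\mathbf P[R_i>y_i]\ \prod_{i\notin A}\mathbf E[e^{-\theta R_i}].$$
The second product is at least $\mathbf E[e^{-\theta\sum_iR_i}]\ge\frac{39}{40}e^{-\beta}$, by Lemma 3.3(1). Lemma 3.6(3) now gives
$$p'\ge\tfrac{39}{40}e^{-\beta}\int_{|y|>r}e^{-\theta|y|}\,d\nu.\tag{4}$$

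*Splitting into blocks.* Let $I_0$ and $I_1$ be the integrals of $e^{\theta|y|}$ against $\nu$ over $\{|y|\le r\}$ and $\{r<|y|\le2r\}$, respectively. By (2), $I_0\le e^{41\beta/40}$. By (4) and (1),
$$I_1\le e^{4\beta}\cdot\tfrac{40}{39}e^\beta\cdot2\beta\sqrt p\le e^{6\beta}\sqrt p\le e^{-\beta}\le\tfrac12 .$$

Scan a marked antichain in task order, closing a block as soon as its weight exceeds $r$. This produces some number of blocks with weight in $(r,2r]$, followed by a remainder of weight at most $r$. Each piece is a marked antichain. The pieces determine the original, and both the density and $e^{\theta|y|}$ factor over them. Therefore
$$\int e^{\theta|y|}\,d\nu\le I_0\sum_{n\ge0}I_1^n\le2e^{41\beta/40}\le e^{2\beta}.$$

By (3) and Markov's inequality, $\mathbf P[Z_r>60r]\le e^{-58\beta}$. If $p=0$, let $\beta\to\infty$. Otherwise take $\beta$ as large as allowed. Then $p>e^{-28\beta}$, so $e^{-58\beta}\le p^2$. $\square$

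### 4.1 Comparison with Benchmark Work

We next define an amount of work $b(r)$ that depends only on the tasks' trajectories. We show here that it dominates $a(r)$ in an exponential-moment sense. Section 5.1 shows that no benchmark can leave much of it unserved without holding many jobs.

**Definition 4.2.** Let $r\ge\mu$ be a scale, and let $Z^{-i}$ be $Z$ computed without task $i$. Task $i$ is *excused* at scale $r$ if $Z^{-i}>60r$. The *excused work* and the *benchmark work* are
$$X(r)=\sum_{i\text{ excused}}u_i(r),\qquad b(r)=\min\{S,\ U(r)+20\,\mathbf E[U(r)]\}-X(r).$$
For $r<\mu$, put $b(r)=0$. In that case $a(r)=0$ too.

Note that $0\le U(r)-X(r)\le b(r)\le S$ for $r\ge\mu$. Whether task $i$ is excused is independent of its own trajectory.

**Lemma 4.3.** *For every job and every scale $r$,*

1. $\mathbf E\big[e^{(a(r)-b(r))/(6r)}\big]\le1$, *and hence* $\mathbf E[a(r)]\le\mathbf E[b(r)]$;
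2. $\mathbf E[a(r)^2]\le3\,\mathbf E[b(r)^2]$.

*Proof.* We may assume $r\ge\mu$, and we drop the argument $r$. Put $\theta=1/(6r)$, $p=\mathbf P[Q^*>r]$, $g=20\,\mathbf E[U]\le r/2$, and $G=(S-a)\wedge g$. Since $a\le U$, we have $a-b\le X-G$. Since $e^{\theta X}\ge1$,
$$e^{\theta(a-b)}\le e^{\theta X}-(1-e^{-\theta G}).\tag{5}$$

*The gain $G$.* If $Q^*>r$, then after $a$ units of service the job's index exceeds $r$. Lemma 3.1(4) then gives $\mathbf P[S-a>r/2]\ge p/2$. Because $\theta g\le1/12$,
$$\mathbf E[1-e^{-\theta G}]\ge0.9\,\theta g\cdot p/2=9\theta p\,\mathbf E[U].\tag{6}$$

*The loss $X$.* Put $v_i=e^{\theta u_i}-1$ and $z=\sum_i\mathbf E[e^{2\theta u_i}-1]$. Lemma 3.1(3) gives $z\le3\theta\,\mathbf E[U]\le1/80$. Also $\sum_i\mathbf E[v_i]\le z/2$.

Let $\Gamma=\sum_{|J|\ge2}\prod_{i\in J}v_i$, where $J$ ranges over sets of tasks. Let $\Gamma^{-l}$ be the same sum over sets that omit task $l$. Grouping the terms of $\Gamma^2$ by the union of the two sets gives
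$$\Gamma^2\le\sum_{|J|\ge2}\prod_{i\in J}(2v_i+v_i^2)=\sum_{|J|\ge2}\prod_{i\in J}(e^{2\theta u_i}-1).$$
Thus both $\mathbf E[\Gamma^2]$ and $\mathbf E[\Gamma]$ are at most $e^z-1-z\le z^2$.

Let $B$ be the event that $Z_r>60r$ or that at least two tasks have $R_i>r$. By Theorem 4.1, $\mathbf P[B]\le p^2+(2p)^2/2=3p^2$. Outside $B$, either no task is excused, or exactly one task $l$ has $R_l>r$ and that task is not excused. Expanding $e^{\theta X}=\prod_{i\text{ excused}}(1+v_i)$ therefore gives
$$e^{\theta X}-1\le\sum_iv_i\mathbf 1(Z^{-i}>60r)+\Gamma\,\mathbf 1_B+\sum_l\mathbf 1(R_l>r)\,\Gamma^{-l}.$$
Apply independence and Theorem 4.1 to the two sums, and Cauchy–Schwarz to the middle term:
$$\mathbf E[e^{\theta X}-1]\le pz+\sqrt3\,pz+2pz^2\le3pz\le9\theta p\,\mathbf E[U].$$
Together with (5) and (6), this proves the exponential bound. Jensen's inequality gives $\mathbf E[a]\le\mathbf E[b]$.

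For claim 2, recall that $b\ge\sum_iu_i\mathbf 1(i\text{ not excused})$. Each indicator is independent of its own $u_i$ and has mean at least $39/40$, by Lemma 3.3(1). Hence $\mathbf E[b^2]\ge\frac{39}{40}\sum_i\mathbf E[u_i^2]$ and $\mathbf E[b^2]\ge(\frac{39}{40}\mathbf E[U])^2$. It follows that
$$\mathbf E[a^2]\le\mathbf E[U^2]\le\sum_i\mathbf E[u_i^2]+\mathbf E[U]^2\le3\,\mathbf E[b^2].\qquad\square$$

## 5 Response Time Analysis

From now on, a subscript $j$ refers to a job. For a finite set of jobs, let $\mathcal T$ and $\mathcal T^\pi$ be the total response time under Two-Pass and under $\pi$. Let
$$\Delta=\frac{\text{largest expected remaining size of any job in any reachable state}}{\text{smallest median size of any job}}.$$
By Lemmas 3.3(3) and 3.6(1), all levels lie in a fixed set $\mathcal R$ of $L\le1+\log_2(80\Delta)$ consecutive scales.

**Theorem 5.1 (Arbitrary Arrivals).** *Consider any finite set of DAG jobs with independent finite-state tasks, any fixed release times, and any $m\ge1$. For every benchmark $\pi$,*
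$$\mathbf E[\mathcal T]\le C_1\,\mathbf E[\mathcal T^\pi]+C_2\,L\sum_j\mathbf E[S_j],$$
*where $C_1=40{,}000$ and $C_2=7{,}000$. Moreover, at every time $t$,*
$$\mathbf E[N(t)]\le C_1\,\mathbf E[N^\pi(t)]+C_2\,mL .$$

In the M/G/1 queue, $m=1$, jobs arrive as a Poisson process of rate $\lambda$, and their descriptions are i.i.d. The load is $\rho=\lambda\,\mathbf E[S]$. We define mean response time by Little's law: $\lambda\,\mathbf E[T]$ is the long-run time average of $\mathbf E[N(t)]$, starting empty. For a benchmark we take the lower limit.

**Theorem 5.2 (M/G/1).** *Consider an M/G/1 queue with $\rho<1$ and any distribution over DAG jobs with independent finite-state tasks. For every benchmark $\pi$,*
$$\mathbf E[T]\le60{,}000\;\mathbf E[T^\pi].$$

The distribution in Theorem 5.2 may have infinite support, and job sizes may have infinite variance.

Both proofs use two auxiliary queues for each scale. Let
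$$F^a_r(t)=\max_{0\le s\le t}\Big(\sum_{j:\,s\le t_j\le t}a_j(r)-m(t-s)\Big).$$
This is the workload of one server of speed $m$ fed with sizes $a_j(r)$. Define $F_r^b(t)$ in the same way from $b_j(r)$. We will

- bound every benchmark from below using $F^b$ (Section 5.1);
- bound Two-Pass from above using its unserved work at each scale (Section 5.2); and
- connect the two bounds, first in the M/G/1 (Section 5.3) and then in general (Section 5.4).

### 5.1 A Lower Bound for Every Policy

**Lemma 5.3.** *For every benchmark $\pi$ and every time $t$,*
$$\sum_r\frac{\mathbf E[F^b_r(t)]}r\le124\,\mathbf E[N^\pi(t)].$$

*Proof.* Let $y_j$ be the service that $\pi$ has given job $j$ by time $t$. Jobs released in $[s,t]$ have received at most $m(t-s)$ in total. Hence $F_r^b(t)\le\sum_{t_j\le t}(b_j(r)-y_j)^+$. A completed job contributes nothing to this sum. It suffices to show that, given $\pi$'s history, each unfinished job has $\sum_r\mathbf E[(b(r)-y)^+]/r\le124$.

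Fix such a job, and let $y_i$ be the service given to its task $i$. For $r\ge\mu$,
$$\frac{(b(r)-y)^+}r\le20\,w(r)+\frac1r\sum_{i\text{ not excused}}(u_i(r)-y_i)^+.$$
By Lemma 3.3(2), the first term sums over $r$ to at most 1. Completed tasks contribute nothing. Unfinished tasks that are not available have never been served, so in expectation they contribute at most $\sum_{r\ge\mu}w(r)\le1/20$.

It remains to treat the antichain $A$ of available tasks. For $i\in A$, let $R_i'$ and $u_i'(r)$ be the prevailing index and $r$-work of the trajectory from the current state onward. Put $Z'=\sum_{i\in A}R_i'$. We have $(u_i(r)-y_i)^+\le u_i'(r)$ and $R_i'\le R_i$. In particular, if $i$ is not excused then $Z'-R_i'\le60r$. This last event is conditionally independent of task $i$. By Lemma 3.1(1), with all expectations conditional on the history,
$$\begin{aligned}\sum_{i\in A}\mathbf E\big[u_i'(r)\,\mathbf 1(Z'-R_i'\le60r)\big]&=\sum_{i\in A}\mathbf E\big[R_i'\,\mathbf 1(R_i'\le r)\,\mathbf 1(Z'-R_i'\le60r)\big]\\&\le\mathbf E\big[Z'\,\mathbf 1(Z'\le61r)\big].\end{aligned}$$
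Dividing by $r$ and summing over scales gives at most $122$. The three contributions total less than $124$. $\square$

### 5.2 Counting Jobs under Two-Pass

Let $W_r(t)$ be the total unserved part of $a_j(r)$ under Two-Pass, summed over the jobs released by time $t$.

**Lemma 5.4.** *At every time $t$, each level has at most $m$ started jobs. The expected number of fresh jobs is at most $161\sum_r\mathbf E[W_r(t)]/r$.*

*Proof.* A fresh job enters service only when all started jobs of its level are also in service. This proves the first claim.

Consider a fresh job at level $\ell$. View it, with its thresholds fixed, as a chain started in its current state. Let $R$ and $u(\cdot)$ be this chain's prevailing index and $r$-work. Let $K_s$ be the largest index it has had when its $s$th remaining unit of service begins.

By Lemma 3.6(1), that unit is served at a level at most $2\max\{\ell,K_s\}$. A unit served at level $\ell'$ contributes $2/\ell'$ to $\sum_rW_r(t)/r$. The job's conditional expected contribution is therefore at least
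$$\mathbf E\Big[\sum_s\frac1{\max\{\ell,K_s\}}\Big]=\int_\ell^\infty\frac{\mathbf E[u(v)]}{v^2}\,dv=\frac{\mathbf E[R\wedge\ell]}\ell,$$
where the last step uses Lemma 3.1(1).

If $\ell>\mu$, the job's current rank exceeds $\ell/2$, so $R>\ell/2$ and the contribution is at least $1/2$. If $\ell=\mu$, the job has never been served. The contribution is then at least $1/161$, by Lemmas 3.1(2) and 3.3(3). $\square$

### 5.3 Warmup: Poisson Arrivals

*Proof of Theorem 5.2.* The preceding lemmas apply conditionally on the release times and descriptions. With one server, work at levels at most $r$ is served whenever any is present, so $W_r=F_r^a$.

Let $f_r^a$ and $f_r^b$ be the steady-state means of the two auxiliary workloads. By the Pollaczek–Khinchine formula and Lemma 4.3,
$$f_r^a=\frac{\lambda\,\mathbf E[a(r)^2]}{2(1-\lambda\,\mathbf E[a(r)])}\le\frac{3\lambda\,\mathbf E[b(r)^2]}{2(1-\lambda\,\mathbf E[b(r)])}=3f_r^b.$$
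Starting empty, the mean workloads increase to these limits. By Lemmas 5.3 and 5.4, the time-average number of fresh jobs is at most $161\cdot3\cdot124\,\lambda\,\mathbf E[T^\pi]$.

Now consider started jobs, and let $\rho_r=\lambda\,\mathbf E[a(r)]$. When a job starts service at level $r$, no lower-level work is present. It is then interrupted only by the lower-level work of new arrivals. Its time as a started job at level $r$ is thus a busy period with initial work $a(r)-a(r/2)$ and load $\rho_{r/2}$. By Little's law, the mean number of started jobs is
$$\sum_r\frac{\rho_r-\rho_{r/2}}{1-\rho_{r/2}}\le\int_0^\rho\frac{dx}{1-x}=\ln\frac1{1-\rho}.$$

Shortest remaining processing time (SRPT) minimizes the number of jobs on every sample path [21]. Its mean number of jobs in the M/G/1 is at least $\ln\frac1{1-\rho}$ [20]. This bound passes from bounded continuous size distributions to all others, because shrinking sizes cannot hurt SRPT. Thus the mean number of started jobs is at most $\lambda\,\mathbf E[T^\pi]$. Finally, $161\cdot3\cdot124+1<60{,}000$. $\square$

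### 5.4 Arbitrary Arrivals and Multiple Servers

Two lemmas take the place of the Pollaczek–Khinchine formula. The first uses Kingman's martingale argument [19].

**Lemma 5.5.** *For every $r$ and $t$, we have $\mathbf E[F_r^a(t)]\le\mathbf E[F_r^b(t)]+6r$.*

*Proof.* List the jobs released by time $t$ from latest to earliest. Then $F_r^a(t)-F_r^b(t)$ is at most the largest partial sum of the independent variables $a_j(r)-b_j(r)$, including the empty sum. By Lemma 4.3(1), the exponentials of these sums divided by $6r$ form a supermartingale. The maximum therefore exceeds $x$ with probability at most $e^{-x/(6r)}$. $\square$

The second lemma accounts for unused servers. Capacity goes unused only when fewer than $m$ jobs have level at most $r$. However, the jobs present at the *last* such moment may be unusually long. We avoid this bias by considering all such moments together.

**Lemma 5.6.** *For every $r$ and $t$, we have $\mathbf E[W_r(t)]\le\mathbf E[F_r^a(t)]+12mr$.*

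*Proof.* Let $Y(s)=\sum_{t_j\le s}a_j(r)-ms$. Let $\Lambda(s)$ be the capacity in $[0,s]$ not spent at levels at most $r$. Then $W_r=Y+\Lambda$, and $\Lambda$ is continuous and nondecreasing.

Put $\Lambda^*=\sup_{0\le v\le t}(-Y(v))^+$. Then $F_r^a(t)=Y(t)+\Lambda^*$, so we must bound $D=\Lambda(t)-\Lambda^*\in[0,mt]$.

Let $I(s)=\sup_{s\le v\le t}(Y(s)-Y(v))\ge0$, which depends only on jobs released after $s$. We have
$$W_r(s)-I(s)=\Lambda(s)-\sup_{s\le v\le t}(-Y(v))\ge\Lambda(s)-\Lambda^*.$$
Moreover, $W_r\ge0$ gives $\Lambda(s)\ge\sup_{v\le s}(-Y(v))^+$. Hence $W_r(s)>I(s)$ implies $\Lambda(s)\ge\Lambda^*$. Define
$$D_c=\int_0^t\mathbf 1\big(W_r(s)>I(s)+c\big)\,d\Lambda(s).$$
The two observations show that $D_c\ge(D-c)^+$ and $D_0\le D$.

Fix $s$. Condition on the history up to $s$ and on everything about later jobs, which determines $I(s)$ and the rate of increase of $\Lambda$. If that rate is positive, fewer than $m$ jobs contribute to $W_r(s)$. Imagine serving their work at levels at most $r$, one job after another, for total time $I(s)$. If any remains, its conditional mean is at most $3mr$, by Lemma 3.6(2). With $c=6mr$, Markov's inequality gives the conditional bound
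$$\mathbf P[W_r(s)>I(s)+c]\le\tfrac12\,\mathbf P[W_r(s)>I(s)].$$
Integrating over $s$ yields $\mathbf E[D]-c\le\mathbf E[D_c]\le\frac12\mathbf E[D_0]\le\frac12\mathbf E[D]$. Hence $\mathbf E[D]\le2c$. $\square$

*Proof of Theorem 5.1.* Lemmas 5.5 and 5.6 give
$$\mathbf E[W_r(t)]\le\mathbf E[F_r^b(t)]+18mr.\tag{7}$$
The workload $W_r$ vanishes for scales below $\mathcal R$, and is constant in $r$ from the top of $\mathcal R$ upward. Lemma 5.4 therefore implies
$$\mathbf E[N(t)]\le L\,\mathbf E[N(t)\wedge m]+322\sum_{r\in\mathcal R}\frac{\mathbf E[W_r(t)]}r.\tag{8}$$
Combining (7), (8), and Lemma 5.3 proves the bound at time $t$.

For total response time, number the jobs in order of release and fix $r$. Let $W^j$ and $F^j$ be the values of $W_r(t_j)$ and $F_r^b(t_j)$ in the instance consisting of jobs $1,\dots,j-1$. They are independent of job $j$, and they satisfy (7).

The total increase of $W_r^2/2$ equals its total decrease, so
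$$m\int_0^\infty W_r\,dt=\sum_j\Big(a_j(r)\,W^j+\frac{a_j(r)^2}2\Big)+\int_0^\infty W_r\,d\Lambda .$$
When $W_r>0$ and $\Lambda$ is increasing, its rate is at most $m-1$ and every job contributing to $W_r$ is in service. The last integral is therefore at most $(m-1)\sum_ja_j(r)^2/2$. The same balance for $F_r^b$ gives $m\int_0^\infty F_r^b\,dt\ge\sum_jb_j(r)F^j$.

Lemma 3.6(2) gives $\mathbf E[a_j(r)^2]/2=\int_0^\infty\mathbf E[(a_j(r)-y)^+]\,dy\le3r\,\mathbf E[a_j(r)]$. Using (7) and $\mathbf E[a_j(r)]\le\mathbf E[b_j(r)]$,
$$\begin{aligned}\mathbf E\int_0^\infty W_r\,dt&\le\sum_j\mathbf E[a_j(r)]\Big(\frac{\mathbf E[F^j]+18mr}m+3r\Big)\\&\le\mathbf E\int_0^\infty F_r^b\,dt+21r\sum_j\mathbf E[S_j].\end{aligned}$$

Now integrate (8). We have $\int N\,dt=\mathcal T$ and $\int(N\wedge m)\,dt=\sum_jS_j$. By Lemma 5.3,
$$\mathbf E[\mathcal T]\le322\cdot124\;\mathbf E[\mathcal T^\pi]+(322\cdot21+1)\,L\sum_j\mathbf E[S_j].\qquad\square$$

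## 6 Takeaways for Scheduling DAG Jobs

### 6.1 Several Servers: No Harder than Known Sizes

Suppose that the benchmark, like Two-Pass, gives each job at most one server. Then $\mathcal T^\pi\ge\sum_jS_j$, so Two-Pass is $O(\log(2+\Delta))$-competitive.

For single-task jobs of known size, $\Delta$ is the ratio of the largest size to the smallest. Leonardi and Raz [14] show that every randomized online policy for such jobs has ratio $\Omega(\log\Delta)$ when $m\ge2$. For these $m$, the additive term in Theorem 5.1 therefore has the right order. Unknown sizes, partial information, and the choice of task order together change the best possible ratio by only a constant factor.

### 6.2 Impact of Dependence between Tasks

Two-Pass works because a single random order serves every scale at once. If completing one task can reveal something about another, different scales can require incompatible orders.

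**Theorem 6.1.** *Let $m=1$, and allow the completion of a task to emit a signal about another task of the same job. Suppose that a possibly randomized online policy has expected total response time at most*
$$C(\Delta)\,\mathbf E[\mathcal T^\pi]+f(\Delta)\sum_j\mathbf E[S_j]$$
*on every instance and for every benchmark $\pi$, where $f$ is any finite function. Then $C(\Delta)=\Omega(\sqrt\Delta)$ along an unbounded sequence of values of $\Delta$. This holds even if every job has at most two tasks.*

*Proof.* See Appendix A.

## 7 Conclusion

For DAGs of independent finite-state tasks, the choice of task can be separated from the choice of job. Random thresholds on the tasks' indices settle the first, and the composition law settles the second. The resulting policy is within a constant factor of optimal in the M/G/1. Under arbitrary arrivals it loses in addition a logarithmic multiple of the mean job size.

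We do not know whether this additive term can be removed for DAG jobs on a single server. We also do not know the best constant achievable in polynomial time.

## Appendix A: Deferred Proofs

*Proof of Lemma 3.1.* In the finite optimal stopping problem defining $V(r)$, continuing from state $x$ has nonnegative value exactly when $M(x)\le r$. It is therefore optimal to continue until the index exceeds $r$, and
$$V(r)=r\,\mathbf P[R\le r]-\mathbf E[u(r)].$$
The profit of this policy, as a linear function of the reward, supports the convex function $V$ at $r$. Hence $V'(r)=\mathbf P[R\le r]$ almost everywhere, and $V(r)=\mathbf E[(r-R)^+]$. This proves claim 1 and the equality in claim 2.

Next, $r-V(r)=\inf_\tau\mathbf E[\tau+r\,\mathbf 1(\tau<S)]$. The quantity inside the expectation is always at least $S\wedge r$. For $\tau=S\wedge\lfloor r\rfloor$ it is at most $2(S\wedge r)$. This proves the rest of claim 2.

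By claim 1 and the Markov property, $\mathbf E[(u(r)-y)^+]\le r\,\mathbf P[u(r)>y]$ for all $y\ge0$. Integrating against $n(n-1)y^{n-2}$ gives $\mathbf E[u(r)^n]\le nr\,\mathbf E[u(r)^{n-1}]$ for $n\ge2$. Hence $\mathbf E[u(r)^n]\le n!\,r^{n-1}\,\mathbf E[u(r)]$, and summing the exponential series proves claim 3. Claim 4 follows by taking $\tau=S\wedge n$ in the definition of $M$. $\square$

*Proof of Theorem 6.1.* Let $k$ be a large even integer. A *pair job* has two unordered tasks. Their sizes are independent, with $\mathbf P[S_i>s]=2^{-s}$ for integers $s\ge0$. Besides completions, the scheduler sees only the following signals.

- If task 1 completes with $S_1>k^2$, it learns whether $S_2>k$.
- If task 2 completes with $S_2>k^2$, it learns whether $S_1>k^2$.

A positive answer from task $i$ *$i$-flags* the job. The underlying events have probabilities $p_1=2^{-k^2-k}$ and $p_2=2^{-2k^2}$. A job's conditional expected remaining size is at most 4 if it is unflagged, at most $k+2$ if it is 1-flagged, and at most $k^2+2$ if it is 2-flagged.

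Instances 1 and 2 both release $n$ pair jobs at time 0. Instance $i$ then releases a *stream* of unit-size jobs, one per time unit, starting at time $T_i$, where
$$T_1=n(4-p_1k)<T_2=n(4-p_2k^2).$$
Both instances have the same $\Delta=\Theta(k^2)$. Throughout the stream, every policy has expected workload at least $4n-T_i$.

*The benchmark.* In instance $i$, serve the pair jobs one at a time, task $i$ first, and set aside those that become $i$-flagged. The mean work set aside per job is $p_1(k+2)$ or $p_2(k^2+2)$, respectively. By the law of large numbers, all other work is done by $T_i$ with probability tending to 1 as $n\to\infty$. Serving stream jobs on arrival then keeps the expected number of jobs at most $np_i+o(n)$ during the stream.

*The online policy.* The two instances are identical before $T_1$. For each pair job $j$, run the policy until $T_1$ as if neither of $j$'s tasks completed. Give $j$

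- type 1 if task 1 reaches age $k^2/2$ strictly before task 2 reaches age $k/2$;
- type 2 if it is not of type 1 and task 2 reaches age $k/2$; and
- type 0 if neither age is reached.

The type is independent of $j$'s own sizes. If $S_1>k^2/2$ and $S_2>k/2$, the real run agrees with this one until the type is decided. For some type, the expected number of jobs of that type is at least $n/3$. Let $N$ be the number of jobs at a given time during the stream, and let $e_j$ be the conditional expected remaining size of job $j$ at that time.

- **Type 0.** The expected workload at $T_1$ is at least $2^{-(k^2+k)/2}n/3$. In instance 1 it stays at least this large during the stream. Dividing by $k^2+2$ gives $\mathbf E[N]\ge knp_1$ for large $k$.
- **Type 2.** Use instance 1. A 1-flagged job of type 2 has $e_j\le k/2+2$. Hence $\mathbf E\sum_j(e_j-4)^+\le\frac56np_1k+np_2k^2$. Since $\mathbf E\sum_je_j\ge np_1k$, we obtain $4\,\mathbf E[N]\ge\frac16np_1k-np_2k^2$.
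- **Type 1.** Use instance 2. A 2-flagged job of type 1 has $e_j\le k^2/2+2$. Hence $\mathbf E\sum_j(e_j-k-2)^+\le\frac56np_2k^2$. Since $\mathbf E\sum_je_j\ge np_2k^2$, we obtain $(k+2)\,\mathbf E[N]\ge\frac16np_2k^2$.

In each case, some instance $i$ has $\mathbf E[N]=\Omega(knp_i)$ throughout the stream. Divide the assumed guarantee by the length of the stream, and let that length tend to infinity. This gives
$$\Omega(knp_i)\le C(\Delta)\,\big(np_i+o(n)\big)+f(\Delta).$$
Letting $n\to\infty$ yields $C(\Delta)=\Omega(k)=\Omega(\sqrt\Delta)$. $\square$
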